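\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\hG}{\hat{\Gamma}}
\newcommand{\hb}{\hat{\beta}}

\title{One Norm for Two Stages:\\ A Short Proof of a Corrected Regret Bound for BanditIV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\epsilon$-\textit{BanditIV} algorithm of Zhang, Chen and Singh uses $k$ instruments to handle $d$ endogenous features in a linear bandit. Their main theorem states a regret bound of order $\tO(k\sqrt T)$ over $T$ rounds. We show that the inequality is false as printed, for two separate reasons, and give a one-page proof of a corrected version. The proof measures the errors of both stages in a single norm on the instrument space. It needs one elliptical potential and no estimate of the second-stage determinant. The corrected bound applies to the same algorithm with a larger second-stage radius, and an example attains it up to logarithmic factors. With suitable regularization it gives $\tO(k\sqrt T)$ for every fixed $d$. The same proof gives this rate uniformly in $d$ when the first-stage confidence set is an operator-norm ball.
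\end{abstract}

\section{Introduction}

Features such as prices and bids often respond to shocks that also move the reward. A bandit algorithm that regresses rewards on these features then learns the wrong coefficients. \citet{zcs}, henceforth ZCS, address this with instrumental variables. Their algorithm runs two-stage least squares, keeps a confidence set for each stage, and acts optimistically over both sets.

Their Theorem 1 asserts that, with probability at least $1-\delta$, the regret satisfies
\begin{equation}\label{eq:printed}
R_T\le B_T\sqrt{2Td\log\tfrac{T+d}{d}}+\Big(\frac{2}{\gamma_x}+\|\beta_0\|_2\Big)G_T\sqrt{2Tk\log\tfrac{T+k}{k}}+2\epsilon_0TL_y .
\end{equation}
Here $G_T=\tO(\sqrt k)$ and $B_T=\tO(\sqrt d)$ are the two confidence radii, and the other symbols are defined below. Their argument splits the regret into three sums, uses an elliptical potential for each stage, and bounds the determinant of the second-stage design matrix by a separate concentration argument.

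We do not prove \eqref{eq:printed} as printed, because it is false. We prove a corrected theorem by a shorter route. The idea is that the Gram matrix of the instruments, with a small enough ridge, is dominated by the design matrices of both stages. In its norm, the two confidence sets map into one ball around the reduced-form coefficient, and the usual one-stage argument applies. The small ridge is a device of the analysis and leaves the estimators unchanged.

Our contributions are these.
\begin{itemize}
\item We prove a regret bound for $\epsilon$-\textit{BanditIV} that holds for all regularization parameters, all horizons and adaptively chosen arm sets. It needs no rank or eigenvalue condition.
\item We recover the rate $\cO(k\sqrt T\log T)$ of \eqref{eq:printed} for fixed $d$. After a change of norm in the first-stage set, we recover it for all $d\le k$.
\item We show that our two main corrections are needed. The coefficient of $G_T$ in \eqref{eq:printed} must include $B_T\sqrt{d/\gamma_x}$, and the radius $B_T$ must grow like $\sqrt k$, both up to logarithms.
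\end{itemize}
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:alg} recalls the algorithm and states the bound. Section~\ref{sec:lower} gives the counterexamples. All proofs are in the Appendix.

\medskip\noindent\textbf{Notation.} A prime denotes transpose, $\|a\|_A=\sqrt{a'Aa}$, and $\Gamma^{(i)}$ is column $i$ of $\Gamma$. For a matrix, $\|\cdot\|_2$ is the operator norm. Standard basis vectors are written $f_1,f_2,\dots$, and $\tO$ hides logarithmic factors.

\section{Literature review}\label{sec:lit}

Three lines of work bear on this paper. The first is optimism in linear bandits \citep{dani,aps}. Like ZCS, we use the self-normalized inequality and the elliptical potential lemma of \citet{aps}, and we sum the regret as they do. Appendix B includes the short proofs of both tools. A small ridge that appears only in the analysis is also used by \citet{russo} to bound the eluder dimension of linear models. \citet{benyahmed} show that LinUCB with too small a radius can have linear regret on a polygon. Proposition~\ref{prop:radius} is a failure of the same kind, caused by endogeneity.

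The second line is bandits with instruments. The closest work is ZCS, to whom the model, the algorithm and the first-stage confidence argument are due. \citet{kallus} studies finitely many arms that act as instruments. \citet{dvb} state an $\tO(\sqrt{dkT})$ bound for OFUL-IV. That is a different algorithm, whose estimator keeps each fitted regressor fixed once it is formed, whereas $\epsilon$-\textit{BanditIV} refits all of them in every round. We know of no regret analysis of $\epsilon$-\textit{BanditIV} other than that of ZCS.

The third line is econometric. Working with the reduced form in order to avoid assumptions on instrument strength goes back to \citet{ar}. The effect behind Proposition~\ref{prop:radius} is the classical many-instrument bias of two-stage least squares \citep{bekker}.

\section{Problem Setting}\label{sec:setting}

In round $t=0,1,\dots$ the learner sees a finite set $\mathcal Z_t\subset\R^k$ of instruments, one per arm, and chooses $z_t\in\mathcal Z_t$. It then observes
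\[
x_t=\Gamma_0'z_t+u_t\in\R^d,\qquad y_t=\beta_0'x_t+e_t\in\R,
\]
where $d\le k$ and $\Gamma_0,\beta_0$ are unknown. The errors $u_t$ and $e_t$ may depend on each other in any way. The reduced form is
\[
y_t=\theta_0'z_t+v_t,\qquad \theta_0=\Gamma_0\beta_0,\qquad v_t=\beta_0'u_t+e_t .
\]
Let $\mathcal F_t$ contain the earlier rounds, the set $\mathcal Z_t$ and the choice $z_t$. The following assumptions apply to every arm.

\begin{assumption}\label{as:bounded}
$\|z_t\|_2\le L_z$, $\|x_t\|_2\le L_x$ and $|y_t|\le L_y$.
\end{assumption}
\begin{assumption}\label{as:noise}
Given $\mathcal F_t$, the error $e_t$ and each coordinate of $u_t$ are centered and $1$-subgaussian.
\end{assumption}

Assumption~\ref{as:bounded} is that of ZCS. Assumption~\ref{as:noise} is their noise condition, in the conditional form that their supermartingale steps require. Together they give $|\theta_0'z|\le L_y$ for all $z\in\mathcal Z_t$. Fix $\sigma$ such that every $v_t$ is conditionally $\sigma$-subgaussian. One may take $\sigma=1+\|\beta_0\|_1$ by H\"older's inequality, or $\sigma=L_y$ by Hoeffding's lemma.

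ZCS also assume, for each arm, that the eigenvalues of $\E[zz']$ exceed a positive constant and that $\E[zx']$ has rank $d$. Our upper bounds use neither condition, and our counterexamples satisfy both.

The regret is
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=\max_{z\in\mathcal Z_t}\theta_0'z-\theta_0'z_t\in[0,2L_y].
\]
We bound it both with high probability and in expectation.

\section{BanditIV Algorithm}\label{sec:alg}

The inputs are ridge parameters $\gamma_z,\gamma_x>0$, radii $G_t,B_t$, and non-increasing exploration probabilities $\epsilon_t$. Round $0$ plays a random arm. For $t\ge1$, the $t$ rows of $Z_t,X_t,Y_t$ hold the data of rounds $0,\dots,t-1$. We stack the errors in the same way as $\mathbf u_t,\mathbf v_t$.

\textbf{Estimation:} The two stages are
\begin{align*}
U_t&=\gamma_zI+Z_t'Z_t,&\hG_t&=U_t^{-1}Z_t'X_t,&\hat X_t&=Z_t\hG_t,\\
W_t&=\gamma_xI+\hat X_t'\hat X_t,&\hb_t&=W_t^{-1}\hat X_t'Y_t .
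\end{align*}

\textbf{Confidence Sets:} The algorithm keeps
\[
C_{1,t}=\{\Gamma:\max_i\|\Gamma^{(i)}-\hG_t^{(i)}\|_{U_t}\le G_t\},\qquad C_{2,t}=\{\beta:\|\beta-\hb_t\|_{W_t}\le B_t\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:col}
\|(\Gamma-\hG_t)\beta\|_{U_t}\le G_t\|\beta\|_1\qquad\text{for all }\Gamma\in C_{1,t},\ \beta\in\R^d .
\end{equation}

\textbf{Execution:} With probability $\epsilon_t$ the algorithm explores by playing a uniformly random arm. Otherwise it plays $z_t$, where $(z_t,\tilde\Gamma_t,\tilde\beta_t)$ maximizes $z'\Gamma\beta$ over $\mathcal Z_t\times C_{1,t}\times C_{2,t}$. Let $N_T$ count the exploration rounds among $1,\dots,T$. The case $\epsilon_t\equiv0$ is called \textit{BanditIV}.

\subsection{Regret Analysis}

Fix $\delta\in(0,1)$ and put
\[
H_t(\lambda)=k\log\Big(1+\frac{tL_z^2}{k\lambda}\Big),\qquad \lambda_t=\gamma_z\min\Big\{1,\frac{\gamma_x}{tL_x^2}\Big\}.
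\]
We allow any deterministic non-decreasing radii with
\begin{align}
G_t&\ge\sqrt{\gamma_z}\max_i\|\Gamma_0^{(i)}\|_2+\sqrt{2\log(2d/\delta)+H_t(\gamma_z)},\label{eq:G}\\
B_t&\ge\sqrt{\gamma_x}\|\beta_0\|_2+\|\beta_0\|_1G_t+\sigma\sqrt{2\log(4t^2/\delta)+H_t(\lambda_t)}.\label{eq:B}
\end{align}
The first-stage radius of ZCS satisfies \eqref{eq:G} whenever $k\gamma_z\ge1$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:bounded} and \ref{as:noise} hold and the radii are as above. Write $H=H_T(\lambda_T)$ and $S_T=\|\beta_0\|_1+B_T\sqrt{d/\gamma_x}$. With probability at least $1-\delta$, for all $T\ge1$, the regret of $\epsilon$-BanditIV satisfies
\begin{equation}\label{eq:main}
R_T\le 2\,(B_T+S_TG_T)\sqrt{2TH}+4L_yH+2L_yN_T .
\end{equation}
The same bound holds for $\E R_T$ with $N_T$ replaced by $\delta T+\sum_{t=1}^T\epsilon_t\le(\delta+\epsilon_0)T$.
\end{theorem}

\begin{remark}
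The substantive changes from \eqref{eq:printed} are the radius \eqref{eq:B} and the coefficient $S_T$, and Section~\ref{sec:lower} justifies both. We make no claim that the absolute constants or logarithms are optimal. The term $4L_yH$ is logarithmic in $T$ and lets us dispense with any normalization of $L_z$, $L_x$ and the ridge parameters.
\end{remark}

\begin{remark}
By Hoeffding's inequality, $N_T\le\sum_{t=1}^T\epsilon_t+\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$. Exploration therefore costs $\tO(\sqrt T)$ for the schedules $\epsilon_t=\tO(t^{-1/2})$ proposed by ZCS.
\end{remark}

\begin{remark}\label{rem:two}
The lone $B_T$ multiplies $\sqrt k$ in \eqref{eq:main} and $\sqrt d$ in \eqref{eq:printed}. This matters only if $\gamma_x>dG_T^2$, since otherwise $B_T\le S_TG_T$. In any case, on the same event and with $H'=d\log(1+TL_x^2/(d\gamma_x))$,
\[
R_T\le2(B_T+S_TG_T)\sqrt{2TH'}+4S_TG_T\sqrt{2TH_T(\gamma_z)}+4L_y\big(H'+H_T(\gamma_z)\big)+2L_yN_T .
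\]
When $\gamma_x\ge L_x^2$ and $\gamma_z\ge L_z^2$, these two square roots are at most those in \eqref{eq:printed}.
\end{remark}

\begin{corollary}\label{cor:rate}
Fix $T\ge2$, $\gamma_z=1$ and $\sigma=L_y$. Each statement below holds with probability at least $1-\delta$. The constants depend only on $L_z,L_x,L_y,\|\beta_0\|_2$ and $\max_i\|\Gamma_0^{(i)}\|_2$.
\begin{enumerate}
\item[(a)] With equality in \eqref{eq:G} and \eqref{eq:B}, and with $\gamma_x=dG_T^2$,
\[
R_T\le\cO\big(k\sqrt{dT}\log(T/\delta)\big)+2L_yN_T .
\]
\item[(b)] Replace $C_{1,t}$ by $\{\Gamma:\|U_t^{1/2}(\Gamma-\hG_t)\|_2\le G_t\}$, where
\[
G_t=\sqrt{\gamma_z}\|\Gamma_0\|_2+2L_x\sqrt{2\log(2\cdot5^d/\delta)+H_t(\gamma_z)} .
\]
Let $B_t$ be the right side of \eqref{eq:B} with $\|\beta_0\|_2$ in place of $\|\beta_0\|_1$, and let $\gamma_x=G_T^2$. Then
\[
R_T\le\cO\big(k\sqrt{T}\log(T/\delta)\big)+2L_yN_T .
\]
\end{enumerate}
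\end{corollary}

Theorem~\ref{thm:main} rests on two lemmas. The first is deterministic, and it is used both to validate the confidence sets and to bound the regret.

\begin{lemma}[One norm for both stages]\label{lem:norm}
Let $0<\lambda\le\lambda_t$ and $A=\lambda I+Z_t'Z_t$. For all $a\in\R^k$ and $h\in\R^d$,
\[
\|a\|_A\le\|a\|_{U_t}\qquad\text{and}\qquad\|\hG_th\|_A\le\|h\|_{W_t}.
\]
\end{lemma}

\begin{lemma}[Coverage]\label{lem:cover}
With probability at least $1-\delta$, we have $\Gamma_0\in C_{1,t}$ and $\beta_0\in C_{2,t}$ for all $t\ge1$.
\end{lemma}

\section{Counterexamples and Lower Bounds}\label{sec:lower}

This section is not used in the proof of Theorem~\ref{thm:main}. With $\ell_t=\log(4d^2t/\delta)$, the radii printed by ZCS are
\begin{align*}
G_t^{\rm ZCS}&=\sqrt{\gamma_z}\max_i\|\Gamma_0^{(i)}\|_2+\sqrt{2\log(2td/\delta)+k\log(tL_z^2+k\gamma_z)},\\
B_t^{\rm ZCS}&=\sqrt{\gamma_x}\|\beta_0\|_2+\sqrt{2\log\tfrac{4t}{\delta}+d\log\Big(\big(\tfrac{tk}{d}+2t^2k\ell_t\big)L_z^2\|\Gamma_0\|_F^2+tL_z\sqrt{2\ell_t}\,\|\Gamma_0\|_1\Big)} .
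\end{align*}

The first problem is the coefficient of $G_T$. A product of the two radii appears in the last display of the proof in ZCS but is missing from their statement. It cannot be dropped.

\begin{proposition}[The product of the radii is needed]\label{prop:product}
Let $2\le d\le k$ and $k\ge72$, and let $T\ge4k$ be even. Let $b,g>0$, $\gamma_z=1$ and $0<\gamma_x\le dg^2$, and put $\Delta=\frac15bg\sqrt{dk/(\gamma_xT)}$. There is a noiseless instance with a fixed arm set, $L_z=\|\beta_0\|_1=\|\beta_0\|_2=1$ and $L_x=L_y=\max_i\|\Gamma_0^{(i)}\|_2=\Delta$, on which the following holds. If $B_t\ge b$ and $G_t\ge g$ for $T/2\le t\le T$, then BanditIV surely has
\[
R_T\ge\frac{\Delta T}{2}=\frac{1}{10}\,bg\sqrt{d/\gamma_x}\,\sqrt{kT}.
\]
\end{proposition}

To refute \eqref{eq:printed}, take $d=k$, $T=k^4$, $\gamma_x=1$ and $b=g=\sqrt k$, so that $\Delta=1/5$. The printed radii are at least $\sqrt k$ for $t\ge T/2$, so $R_T\ge T/10$. For fixed $\delta$, the right side of \eqref{eq:printed} is $\cO(T^{3/4}\log T)$. Thus \eqref{eq:printed} fails for large $k$, both with probability one and in expectation.

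The same instance shows that \eqref{eq:main} is sharp. Let $1\le\gamma_x\le dk$ and $T\ge k^4$, and take equality in \eqref{eq:G} and \eqref{eq:B} with $\sigma=L_y$. For $T/2\le t\le T$ these radii exceed $g=\sqrt k$ and $b=\max\{\sqrt k,\sqrt{\gamma_x}\}$, by at most logarithmic factors. The upper and lower bounds then agree up to logarithms. The lower bound is at least $k\sqrt{dT}/10$, which is why Corollary~\ref{cor:rate}(b) changes the first-stage set.

The second problem is the radius $B_t$. ZCS treat $\hat X_t'(e_0,\dots,e_{t-1})'$ as a martingale with $d$-dimensional predictable regressors. However, $\hG_t$ depends on every earlier $u_s$, and under endogeneity $u_s$ is correlated with $e_s$.

\begin{proposition}[The second-stage radius must grow with $k$]\label{prop:radius}
Let $d=1$, $\gamma_x=\gamma_z=1$ and $T=k^4$. There are instances with $L_z=\|\Gamma_0\|_2=1$, $|\beta_0|\le1$ and $L_x,L_y\le3$ on which the following holds as $k\to\infty$. If $\max_{t\le T}G_t\le3\sqrt{k\log k}$ and $\max_{t\le T}B_t=o(\sqrt{k/\log k})$, then with probability $1-o(1)$ BanditIV has
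\[
R_T\ge(1-o(1))\,T/\log^2k .
\]
\end{proposition}

For fixed $\delta$ the printed radii meet these conditions, since here $B_T^{\rm ZCS}=\cO(\sqrt{\log k})$. The regret is then nearly linear, while \eqref{eq:printed} is again $\cO(T^{3/4}\log T)$. Restoring the product of the radii alone would not close this gap.

\section{Conclusion}

A single comparison of norms reduces the analysis of $\epsilon$-\textit{BanditIV} to that of an ordinary linear bandit in the instruments. The inequality printed by ZCS needs a larger second-stage radius and a larger coefficient on the first-stage radius. With these corrections and suitable regularization, their $\tO(k\sqrt T)$ rate holds for fixed $d$, and it holds for all $d\le k$ with an operator-norm confidence set. We have not examined their results on asymptotic inference.

\section*{Appendix}

The first three proofs of Appendix A establish Theorem~\ref{thm:main}. They use only the two standard lemmas of Appendix B.

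\subsection*{Appendix A. Proof of Main Results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Work on the event of Lemma~\ref{lem:cover}. Fix $T$ and put $A_t=\lambda_TI+Z_t'Z_t$ and $\rho=B_T+S_TG_T$. Let $t\le T$ be a round without exploration, and let $h=\tilde\beta_t-\beta_0$. Both $\tilde\beta_t$ and $\beta_0$ lie in $C_{2,t}$, so $\|h\|_{W_t}\le2B_t$. Since $W_t\succeq\gamma_xI$, also $\|h\|_1\le2B_t\sqrt{d/\gamma_x}$. Now
\[
\tilde\Gamma_t\tilde\beta_t-\theta_0=(\tilde\Gamma_t-\hG_t)\tilde\beta_t+\hG_th+(\hG_t-\Gamma_0)\beta_0 .
\]
As $\lambda_T\le\lambda_t$, Lemma~\ref{lem:norm} and \eqref{eq:col} give
\[
\|\tilde\Gamma_t\tilde\beta_t-\theta_0\|_{A_t}\le G_t(\|\beta_0\|_1+\|h\|_1)+2B_t+G_t\|\beta_0\|_1\le2\rho .
\]
The pair $(\Gamma_0,\beta_0)$ is feasible in the algorithm's maximization. Hence
\[
r_t\le z_t'(\tilde\Gamma_t\tilde\beta_t-\theta_0)\le2\rho\|z_t\|_{A_t^{-1}} .
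\]
Put $w_t=\min\{1,\|z_t\|_{A_t^{-1}}\}$. Then $r_t\le2\rho w_t+2L_yw_t^2$, by the last display if $w_t<1$ and by $r_t\le2L_y$ if $w_t=1$. Lemma~\ref{lem:potential} gives $\sum_{t=1}^Tw_t^2\le2H$, so $\sum_{t=1}^Tw_t\le\sqrt{2TH}$. Each exploration round costs at most $2L_y$, and \eqref{eq:main} follows. For the expectation, use $\E N_T=\sum_{t=1}^T\epsilon_t$ and the bound $R_T\le2L_yT$ off the event.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:norm}}]
The first inequality holds because $\lambda\le\gamma_z$. The vector $\hG_th$ minimizes $\|X_th-Z_ta\|_2^2+\gamma_z\|a\|_2^2$ over $a$. Comparison with $a=0$ gives
\[
\gamma_z\|\hG_th\|_2^2\le\|X_th\|_2^2\le tL_x^2\|h\|_2^2 .
\]
Thus $\lambda\|\hG_th\|_2^2\le\gamma_x\|h\|_2^2$. Add $\|Z_t\hG_th\|_2^2$ to both sides.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cover}}]
Apply Lemma~\ref{lem:self} to each coordinate of $u$ with $(\lambda,\alpha)=(\gamma_z,\delta/(2d))$. For each $t\ge1$, apply it to $v$ with $(\lambda,\alpha)=(\lambda_t,\delta/(4t^2))$. The failure probabilities sum to $\delta/2+\pi^2\delta/24<\delta$. Suppose that none of these bounds fails.

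For the first stage, $U_t(\hG_t^{(i)}-\Gamma_0^{(i)})=Z_t'\mathbf u_t^{(i)}-\gamma_z\Gamma_0^{(i)}$. Therefore
\[
\|\hG_t^{(i)}-\Gamma_0^{(i)}\|_{U_t}\le\|Z_t'\mathbf u_t^{(i)}\|_{U_t^{-1}}+\sqrt{\gamma_z}\|\Gamma_0^{(i)}\|_2\le G_t .
\]
For the second stage, let $h=\hb_t-\beta_0$ and $A=\lambda_tI+Z_t'Z_t$. We have $W_th=\hat X_t'(Y_t-\hat X_t\beta_0)-\gamma_x\beta_0$ and $Y_t-\hat X_t\beta_0=\mathbf v_t+Z_t(\Gamma_0-\hG_t)\beta_0$. So
\begin{align*}
\|h\|_{W_t}^2&=\langle\hG_th,Z_t'\mathbf v_t\rangle+\langle\hat X_th,Z_t(\Gamma_0-\hG_t)\beta_0\rangle-\gamma_x\langle h,\beta_0\rangle\\
&\le\|h\|_{W_t}\Big(\|Z_t'\mathbf v_t\|_{A^{-1}}+G_t\|\beta_0\|_1+\sqrt{\gamma_x}\|\beta_0\|_2\Big)\le\|h\|_{W_t}B_t .
\end{align*}
Each term was bounded by Cauchy--Schwarz. The first uses Lemma~\ref{lem:norm}. The second uses $\|\hat X_th\|_2\le\|h\|_{W_t}$ and \eqref{eq:col} with $\Gamma=\Gamma_0$. The third uses $\sqrt{\gamma_x}\|h\|_2\le\|h\|_{W_t}$.
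\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:two}}]
Keep the notation of the proof of Theorem~\ref{thm:main}, and let $\bar W_t=\gamma_xI+\Gamma_0'Z_t'Z_t\Gamma_0$. The triangle inequality and \eqref{eq:col} give
\[
\|h\|_{\bar W_t}\le\|h\|_{W_t}+\|Z_t(\Gamma_0-\hG_t)h\|_2\le2\rho,\qquad\|(\tilde\Gamma_t-\Gamma_0)\tilde\beta_t\|_{U_t}\le2G_t\|\tilde\beta_t\|_1\le4S_TG_T .
\]
Hence
\[
r_t\le(\Gamma_0'z_t)'h+z_t'(\tilde\Gamma_t-\Gamma_0)\tilde\beta_t\le2\rho\|\Gamma_0'z_t\|_{\bar W_t^{-1}}+4S_TG_T\|z_t\|_{U_t^{-1}} .
\]
Truncate both norms at $1$ as before. Then apply Lemma~\ref{lem:potential} to the $z_t$ and to the vectors $\Gamma_0'z_t=\E[x_t\mid\mathcal F_t]\in\R^d$, which have norm at most $L_x$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rate}}]
Write $\ell=\log(T/\delta)$.

(a) Here $G_T=\cO(\sqrt{k\ell})$, $H=\cO(k\ell)$ and $B_T=\cO(\sqrt{dk\ell})$, using $\|\beta_0\|_1\le\sqrt d\|\beta_0\|_2$. Also $S_TG_T=\|\beta_0\|_1G_T+B_T\le2B_T$. Substitute in \eqref{eq:main}.

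(b) Take a $\frac12$-net $\mathcal N$ of the unit sphere of $\R^d$ with at most $5^d$ points. For $q\in\mathcal N$ we have $|q'x_t|\le L_x$, so $q'u_t$ is conditionally $L_x$-subgaussian by Hoeffding's lemma. Apply Lemma~\ref{lem:self} to each $q'u$ with $\lambda=\gamma_z$ and $\alpha=\delta/(2\cdot5^d)$. With probability at least $1-\delta/2$, for all $t$,
\[
\|U_t^{1/2}(\hG_t-\Gamma_0)\|_2\le\sqrt{\gamma_z}\|\Gamma_0\|_2+2\max_{q\in\mathcal N}\|Z_t'\mathbf u_tq\|_{U_t^{-1}}\le G_t .
\]
This replaces the first-stage step of Lemma~\ref{lem:cover}. The new set satisfies \eqref{eq:col} with $\|\beta\|_2$ in place of $\|\beta\|_1$. With this substitution, the remaining steps give \eqref{eq:main} with $S_T=\|\beta_0\|_2+B_T/\sqrt{\gamma_x}$. Since $d\le k$ and $\|\Gamma_0\|_2\le\sqrt d\max_i\|\Gamma_0^{(i)}\|_2$, each of $G_T$, $B_T$, $S_TG_T$ and $\sqrt H$ is $\cO(\sqrt{k\ell})$.
\end{proof}

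\begin{proof}[\textbf{Proof of Proposition~\ref{prop:product}}]
The instruments are $f_1,\dots,f_k$ in every round, listed in uniformly random order so that $\E[zz']=I/k$ for each arm. All errors vanish and $\beta_0=f_1\in\R^d$. The $k\times d$ matrix $\Gamma_0$ is diagonal with entries $\Delta,\eta,\dots,\eta$, where $\eta=\min\{\Delta,\sqrt{\gamma_x/T}\}$, so it has rank $d$. Playing $f_1$ pays $\Delta$ and every other choice pays $0$.

Fix $t\le T$ and let $n_j$ count the earlier plays of $f_j$. It suffices to show that $f_1$ is not played if $n_1\ge T/2$. In that case $t\ge T/2$, so $B_t\ge b$ and $G_t\ge g$. Maximizing over the columns of $\Gamma$ shows that the optimistic value of $f_j$ is
\[
I_j=\max_{\beta\in C_{2,t}}\Big\{(\hG_t\beta)_j+\frac{G_t\|\beta\|_1}{\sqrt{1+n_j}}\Big\}.
\]
The matrix $\hG_t$ is diagonal with entries $c_j=(\Gamma_0)_{jj}n_j/(1+n_j)$. So $W_t$ is diagonal with entries $\gamma_x+n_jc_j^2$, which are at most $2\gamma_x$ for $2\le j\le d$, and
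\[
\hb_t=\frac{n_1c_1\Delta}{\gamma_x+n_1c_1^2}\,f_1 .
\]
Let $M=\max_{\beta\in C_{2,t}}\|\beta\|_1$. The point $\hb_t+B_t(f_2+\dots+f_d)/\sqrt{2\gamma_x(d-1)}$ lies in $C_{2,t}$, so $M\ge\frac12B_t\sqrt{d/\gamma_x}$. Since $\gamma_x\le dg^2$, this gives $B_t\le2G_tM$.

For $\beta\in C_{2,t}$ we have $c_1\beta_1\le\Delta+B_t/\sqrt{n_1}$. Therefore
\[
I_1\le\Delta+(B_t+G_tM)/\sqrt{n_1}\le\Delta+3G_tM\sqrt{2/T}.
\]
Some $j\ge2$ has $1+n_j\le1+T/(2(k-1))\le T/k$. The set $C_{2,t}$ is invariant under sign changes of coordinates $2,\dots,d$, so $M$ is attained at a point with $(\hG_t\beta)_j\ge0$. Thus $I_j\ge G_tM\sqrt{k/T}$. As $k\ge72$,
\[
I_j-I_1\ge\tfrac12G_tM\sqrt{k/T}-\Delta\ge\tfrac54\Delta-\Delta>0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:radius}}]
Let $\Gamma_0=f_k$ and $\beta_0=1/\log^2k$. Let the $u_t$ be independent uniform signs, and let $e_t=-u_t$. There are two arms. In rounds $t=0,\dots,k-2$ both have instrument $f_{t+1}$. Afterwards their instruments are $0$ and $f_k$, with mean rewards $0$ and $\beta_0$.

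Put $m=\lceil36k\log k\rceil$, and let $s_n$ be the sum of the $u_t$ over the first $n$ plays of $f_k$. Extended by fresh signs if necessary, $(s_n)$ is a simple random walk. By Kolmogorov's inequality, $\max_{n\le m}|s_n|\le k^{2/3}$ with probability at least $1-m/k^{4/3}=1-o(1)$. Work on this event.

Consider any round $t\le T$ before which $f_k$ has been played exactly $m$ times. The first $k-1$ coordinates of $\hG_t$ are $u_0/2,\dots,u_{k-2}/2$, and the last is $c=(m+s_m)/(m+1)=1+o(1)$. Hence
\begin{align*}
W_t&=1+(k-1)/4+mc^2=\cO(k\log k),\\
\hat X_t'Y_t&=-(k-1)(1-\beta_0)/2+c\big(\beta_0(m+s_m)-s_m\big)=-k/2+o(k).
\end{align*}
The right endpoint of the interval $C_{2,t}$ is $(\hat X_t'Y_t+B_t\sqrt{W_t})/W_t$. It is negative for large $k$, because $B_t\sqrt{W_t}=o(k)$. On the other hand, every $\Gamma\in C_{1,t}$ has last coordinate at least $c-G_t/\sqrt{m+1}\ge\frac12-o(1)>0$. So the optimistic value of $f_k$ is negative, and the algorithm plays $0$. It follows that $f_k$ is played at most $m$ times, and $R_T\ge\beta_0(T-k-m)$.

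Finally, in each round, independently with probability $T^{-2}$, replace both instruments by a uniformly random basis vector. Then $\E[zz']\succeq I/(kT^2)$ and $\E[zx']=\E[zz']\Gamma_0\ne0$, so the extra conditions of ZCS hold. (Their bound does not involve the value of the least eigenvalue.) The probability that any replacement occurs is $o(1)$.
\end{proof}

\subsection*{Appendix B. Auxiliary Lemmas}

These lemmas and their proofs are from \citet[Theorem 1 and Lemmas 10 and 11]{aps}. Fix $\lambda>0$ and put $A_t=\lambda I+Z_t'Z_t$. The AM--GM inequality for the eigenvalues of $A_t$ gives
\begin{equation}\label{eq:det}
\log(\det A_t/\lambda^k)\le H_t(\lambda).
\end{equation}

\begin{lemma}[Self-normalized bound]\label{lem:self}
Let $\xi_s$ be $\mathcal F_{s+1}$-measurable, and centered and $\tau$-subgaussian given $\mathcal F_s$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $t$,
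\[
\Big\|\sum_{s<t}z_s\xi_s\Big\|_{A_t^{-1}}\le\tau\sqrt{2\log(1/\alpha)+H_t(\lambda)} .
\]
\end{lemma}
\begin{proof}
Rescale so that $\tau=1$, and let $J_t=\sum_{s<t}z_s\xi_s$. For each $q\in\R^k$, the process $\exp(q'J_t-\|Z_tq\|_2^2/2)$ is a nonnegative supermartingale starting at $1$. So is its average over $q\sim N(0,\lambda^{-1}I)$, which equals $(\lambda^k/\det A_t)^{1/2}\exp(\|J_t\|_{A_t^{-1}}^2/2)$. By Ville's inequality, this average ever exceeds $1/\alpha$ with probability at most $\alpha$. Take logarithms and use \eqref{eq:det}.
\end{proof}

\begin{lemma}[Elliptical potential]\label{lem:potential}
For any $z_0,\dots,z_T\in\R^k$ of norm at most $L_z$,
\[
\sum_{t=1}^T\min\{1,\|z_t\|_{A_t^{-1}}^2\}\le2H_T(\lambda).
\]
\end{lemma}
\begin{proof}
Setting $z_0=0$ can only increase the sum, so assume $z_0=0$. We have $\min\{1,a\}\le2\log(1+a)$ for $a\ge0$, and $1+\|z_t\|_{A_t^{-1}}^2=\det A_{t+1}/\det A_t$. The sum is therefore at most $2\log(\det A_{T+1}/\lambda^k)$. Apply \eqref{eq:det} to the $T$ vectors $z_1,\dots,z_T$.
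\end{proof}

\end{document}
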